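# Learning All Subfunctions Cannot Always Be Done Prudently

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of total recursive functions is sublearnable with total hypotheses if one machine, given any subfunction of any member, finds in the limit a total recursive extension of it. Jain, Kinber and Wiehagen introduced this model. They left for future work its *class-preserving* version, in which the extension must belong to the class. We show that this requirement cannot in general be met even after enlarging the class.

We construct a $\{0,1\}$-valued class in **AllTotSubEx** such that, for every sublearner of it with total hypotheses, the hypotheses eventually used form a class outside **InfPartSubBc**. In contrast, every class in **AllTotSubEx** has a sublearner whose final hypotheses are learnable from *complete* data. If only infinite subfunctions have to be learned, even this can be impossible.

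Finally, one may sublearn a class, then the hypotheses used for it, and so on. For explanatory convergence, the possible depths of this process include every countable ordinal. Hence a strict hierarchy of length $\omega_1$ lies between sublearnability and having a class-preservingly sublearnable superclass.

## 1 Introduction

In Gold's model [7], a successful learner of a total recursive function ends up with a program for exactly that function. Its final hypothesis therefore describes something that the learner can itself learn. This need not be so in *sublearning*, introduced by Jain, Kinber and Wiehagen [8]. A sublearner sees an arbitrary subfunction of a function from a class $\mathcal C$ and has to find an extension of it. If the extension must be total, the learner has to invent values at arguments it will never see. We ask how badly behaved the resulting functions must be.

The best outcome would be that they always belong to $\mathcal C$. This strengthening is proposed for future work in the introduction of [8]. It is set aside there because some subclasses of recursively enumerable classes already violate it. That obstacle is easily removed, since such a class lies in a recursively enumerable one, where identification by enumeration is class-preserving. So the substantial question is whether *every* class sublearnable with total hypotheses lies in a class-preservingly sublearnable one.

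Earlier results suggest a positive answer. Osherson, Stob and Weinstein [13] call a learner *prudent* if it can learn whatever it conjectures. Fulk [6] proved that prudence does not restrict explanatory language learning. Jain and Sharma [9] studied the vacillatory case, and Jain, Stephan and Ye [10] proved the analogue of Fulk's theorem for behaviourally correct learning. For sublearning, Corollary 42 of [8] gives a positive answer for the classes in **AllTotSubEx** that are closed under finite variations.

Lange and Zeugmann [12] compared class-preserving and larger hypothesis spaces for languages. Recently, Kalociński and Steifer [11] separated proper from improper learning in computable universal online learning. Their example is a recursively enumerable class, so it is no obstacle in our setting.

We answer the question negatively and determine how much can be saved.

- There is a $\{0,1\}$-valued class in **AllTotSubEx** for which no sufficient class of total hypotheses is sublearnable, even in the weak sense **InfPartSubBc**. Withholding a finite initial part of the data already makes the hypotheses unlearnable (Theorem 8).
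- Some data must be withheld for this to happen. Every class in **AllTotSubEx** can be sublearned with hypotheses from a class in **TEx**, and hence in **Ex** (Theorem 10). This strengthens the inclusion $\mathbf{AllTotSubEx}\subseteq\mathbf{TEx}$ of [8, Theorem 68].
- For **InfTotSubEx**, nothing need be withheld. Some class of this type has no sufficient class of total hypotheses in **Bc** (Theorem 11).
- For explanatory convergence, the failure can be postponed to any countable ordinal depth (Theorem 18). Even an infinite succession of sublearners, each handling the hypotheses of its predecessor, does not guarantee a class-preservingly sublearnable superclass (Theorem 19).

Section 2 recalls the background, and Section 3 defines sublearning with prescribed hypotheses. Section 4 studies the learnability of these hypotheses. Section 5 establishes the hierarchy.

## 2 Notation and Preliminaries

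We follow [14] for recursion theory. $N$ is the set of natural numbers, $\langle\cdot,\cdot\rangle$ is a recursive pairing function, and $\max(\emptyset)=0$. We write $\subset$ for proper inclusion. $\mathcal R$ is the class of total recursive functions, and $\mathcal R_{0,1}$ consists of its $\{0,1\}$-valued members. The letters $\mathcal C$ and $\mathcal H$ denote subclasses of $\mathcal R$. FINSUP is the class of total functions with finitely many nonzero values. **NUM** consists of the subclasses of recursively enumerable classes of total functions.

Fix an acceptable numbering $\varphi$ with a Blum complexity measure $\Phi$ [3]. We identify partial functions with their graphs. Two of them are *consistent* if they agree wherever both are defined. For a finite function $\alpha$, let $\widehat\alpha$ be its extension by zeros.

For a finite set $P$ of programs, $Union(P)$ is a program that dovetails the members of $P$ on its input and returns the first value found. It computes a total function if some member of $P$ does.

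### 2.1 Function Identification

A *text* for a partial function $\psi$ is an infinite sequence listing exactly the pairs of $\psi$, possibly with repetitions and pauses. A *segment* is a finite prefix of a text. We write $T[n]$ for the prefix of length $n$, $\Lambda$ for the empty segment, and $\mathrm{content}(\sigma)$ for the set of pairs in $\sigma$. Further,
$$f[\ell,m)=(\ell,f(\ell))\cdots(m-1,f(m-1)),\qquad f[m]=f[0,m).$$

A segment $\sigma$ *refutes* a program $p$ if it contains a pair $(x,y)$ with $\Phi_p(x)\le|\sigma|$ and $\varphi_p(x)\ne y$. On a text for $\psi$, a program consistent with $\psi$ is never refuted. Any other program is refuted by almost all prefixes.

A *machine* maps segments computably to programs. We fix an effective list $\mathbf M_0,\mathbf M_1,\ldots$ of total machines by the usual delay. On $\sigma$, the machine $\mathbf M_i$ repeats the output of the $i$-th partial machine on the longest prefix of $\sigma$ on which that machine halts within $|\sigma|$ steps. If there is no such prefix, it outputs $0$. This preserves convergence, and every property shared by almost all conjectures on a text. So it suffices to diagonalize against the $\mathbf M_i$.

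**Definition 1** [7,1,4,8] A class $\mathcal C$ is in **Ex** if some machine, on every text for every $f\in\mathcal C$, converges to a program for $f$. It is in **TEx** if, in addition, all conjectures on these texts compute total functions. It is in **Bc** if, for some machine, almost all conjectures on each such text compute $f$.

### 2.2 Sublearning

**Definition 2** [8] A class $\mathcal C$ is in **AllTotSubEx** if some machine, on every text for every subfunction $\psi$ of a member of $\mathcal C$, converges to a program for a total extension of $\psi$.

Replacing **All** by **Inf** restricts the requirement to infinite $\psi$. Replacing **Tot** by **Part** permits partial extensions. Replacing **Ex** by **Bc** requires almost all conjectures to be correct, without requiring convergence.

All these types contain **AllTotSubEx** and are contained in **InfPartSubBc**. We use one characterization from [8].

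**Theorem 3** [8, Theorem 50] *$\mathcal C\in\mathbf{AllTotSubEx}$ iff there is a recursive sequence of pairs $(\alpha_i,\eta_i)$, where $\alpha_i$ is an explicitly given finite function and $\eta_i\supseteq\alpha_i$ is given by a program, such that:*

*(a) if $\alpha_i$ has an extension in $\mathcal C$, then $\eta_i$ is total;*

*(b) for every subfunction $\psi$ of a member of $\mathcal C$, there is an $i$ with $\alpha_i\subseteq\psi\subseteq\eta_i$.*

## 3 Definitions for Prudent Sublearning

We first make the class of hypotheses explicit.

**Definition 4** Let $\mathcal C,\mathcal H\subseteq\mathcal R$.

(a) $\mathbf M$ witnesses $\mathcal C\to_{\rm AllEx}\mathcal H$ if, on every text for every subfunction $\psi$ of a member of $\mathcal C$, it converges to some $p$ with $\psi\subseteq\varphi_p\in\mathcal H$.

(b) $\mathbf M$ witnesses $\mathcal C\to_{\rm InfEx}\mathcal H$ if this holds for all infinite such $\psi$.

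(c) $\mathbf M$ witnesses $\mathcal C\to_{\rm InfBc}\mathcal H$ if, on every text $T$ for an infinite such $\psi$, we have $\psi\subseteq\varphi_{\mathbf M(T[n])}\in\mathcal H$ for almost all $n$.

Each relation holds if some machine witnesses it.

Each of the three relations implies the next. Each implies $\mathcal C\subseteq\mathcal H$, because $\psi$ may be total. Taking $\mathcal H=\mathcal R$ gives **AllTotSubEx**, **InfTotSubEx** and **InfTotSubBc**, respectively.

**Definition 5** Let $I\in\{{\rm AllEx},{\rm InfEx},{\rm InfBc}\}$. A class $\mathcal H$ is *class-preservingly $I$-sublearnable* if $\mathcal H\to_I\mathcal H$. The type $\mathbf{Prudent}^I$ consists of all subclasses of such classes.

This is a liberal notion of prudence, since it ignores finitely many conjectures on each text. Our negative results therefore also apply if every conjecture is constrained. The notion covers more than enumeration.

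**Proposition 6** $\mathbf{NUM}\subset\mathbf{Prudent}^{\rm AllEx}$.

Proof. Identification by enumeration gives the inclusion. For strictness, take the class from [8, Theorem 63] of all $f\in\mathcal R$ such that the first component of every value of $f$ is a program for $f$. A class-preserving learner conjectures a fixed member until a datum arrives, and then reads off a program from that datum. By the recursion theorem, taking second components maps this class onto $\mathcal R$. So it is not in **NUM**. ∎

The learner behind Theorem 3 also gives control over the hypotheses. We call a pair $(\alpha,\eta)$, consisting of a finite function and a partial recursive function given by a program, a *certificate*.

**Proposition 7** *Suppose an r.e. set of certificates satisfies the following.*

*(Soundness) If $(\alpha,\eta)$ is in the set and $\alpha$ has an extension in $\mathcal C$, then $\eta\in\mathcal H$.*

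*(Covering) For every subfunction $\psi$ of a member of $\mathcal C$, the set contains some $(\alpha,\eta)$ with $\alpha\subseteq\psi\subseteq\eta$.*

*Then $\mathcal C\to_{\rm AllEx}\mathcal H$.*

Proof. On $\sigma$, consider the certificates enumerated within $|\sigma|$ steps. Output the program of the first one for which $\alpha\subseteq\mathrm{content}(\sigma)$ and the program is not refuted. If there is none, output $0$.

On a text for $\psi$, this converges to the first certificate with $\alpha\subseteq\psi$ and $\eta$ consistent with $\psi$. One exists by covering. By soundness, $\eta\in\mathcal H$. In particular $\eta$ is total, so it extends $\psi$. ∎

The certificates $(\alpha,\widehat\alpha)$ are called *trivial*. They cover every $\psi$ with finitely many nonzero values.

Our constructions use the disjoint columns $B_e=\{\langle e+1,y\rangle\mid y\in N\}$. The remaining column supplies the *padding text*
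$$\rho=(\langle0,0\rangle,0)\,(\langle0,1\rangle,0)\,(\langle0,2\rangle,0)\cdots.$$
Appending $\rho$ turns finite data into a text for an infinite subfunction.

## 4 Learnability of the Hypotheses

### 4.1 Learning All Subfunctions

The idea of the first construction is to build a function $h$ that defeats a learner on a tail of its graph. We do not put $h$ into the class. Instead, we force a sublearner to conjecture a finite variant of $h$: whenever it deviates from $h$, we turn the deviation into an error. The diagonalization producing $h$ is the familiar one against learners of FINSUP [1,2,4].

**Theorem 8** *There is a class $\mathcal C\subseteq\mathcal R_{0,1}$ in **AllTotSubEx** such that $\mathcal C\to_{\rm InfBc}\mathcal H$ implies $\mathcal H\notin\mathbf{InfPartSubBc}$.*

*More precisely, for every such $\mathcal H$ and every machine, there are $g\in\mathcal H$ and $\ell\in N$ such that, on the text $(\ell,g(\ell))(\ell+1,g(\ell+1))\cdots$, the machine infinitely often fails to conjecture an extension of this tail of $g$.*

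Proof. For each $e=\langle a,b\rangle$ we construct partial recursive functions $f_e$ and $h_e$. At the start of a stage, their domains are $[0,\ell)$ and $[0,m)$, respectively, with $\ell\le m$. We also keep a segment $\sigma$. Initially $\ell=m=0$ and $\sigma=\Lambda$.

Stage $r$

1. Consider the following searches.
   - (A) Search for $t\in N$ and $x\in[\ell,m)$ with $\varphi_{\mathbf M_a(\sigma\cdot\rho[t])}(x)\!\downarrow\ \ne h_e(x)$.
   - (B) Search for $x\in B_e$ with $x\ge m$ such that the conjecture of $\mathbf M_b$ on $h_e[\ell,m)\cdot(m,0)\cdots(x-1,0)$ has value $0$ at $x$.

   First try (A) for all $t\le r$, with complexity bound $r$. If this fails, dovetail both searches until one succeeds.
2. If (A) succeeds, let $f_e(x)=h_e(x)$, and let $f_e$ be $0$ on the rest of $[\ell,m)$. Replace $\sigma$ by $\sigma\cdot\rho[t]\cdot(x,h_e(x))$, and set $\ell=m$.
3. If (B) succeeds instead, let $h_e$ be $0$ on $[m,x)$, let $h_e(x)=1$, and set $m=x+1$.

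End stage $r$

Both functions take the value $1$ only in $B_e$, and $f_e\le h_e$ wherever $f_e$ is defined. There are three outcomes, and in each we define a function $c_e\in\mathcal R_{0,1}$.

*Outcome 1: (A) succeeds infinitely often.* Between two successes of (A) there is a success of (B). So $f_e$ and $h_e$ are total. Let $c_e=f_e$.

*Outcome 2: all stages end, but (A) succeeds only finitely often.* Then $h_e$ is total, and $\ell$ and $\sigma$ reach final values. Let $c_e$ equal $h_e$ on $[0,\ell)$ and $0$ elsewhere.

*Outcome 3: some stage does not end.* For the values $\ell,m$ of that stage, let $c_e$ equal $h_e$ on $[\ell,m)$ and $0$ elsewhere.

Put $\mathcal C=\{c_e\mid e\in N\}$.

To show $\mathcal C\in\mathbf{AllTotSubEx}$, apply Proposition 7 with $\mathcal H=\mathcal R$. Use the trivial certificates together with

(i) $(\{(x,1)\},h_e)$, whenever $f_e(x)=1$;

(ii) $(\{(x,1),(z,0)\},f_e)$, whenever $f_e(x)=1$, $f_e(z)=0$ and $h_e(z)=1$.

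Only $c_e$ can extend the finite part of (i) or (ii), since $x\in B_e$. In Outcome 1, both certified functions are total. In Outcome 2, $h_e$ is total, and $c_e$ does not extend the finite part of (ii), because $z<\ell$ gives $c_e(z)=1$. In Outcome 3, $c_e$ extends neither finite part, because $x<\ell$ gives $c_e(x)=0$. This proves soundness.

For covering, it suffices to consider $\psi\subseteq c_e$ with infinitely many ones. Then Outcome 1 holds. If $\psi\subseteq h_e$, a certificate (i) covers $\psi$. Otherwise $\psi(z)=0$ and $h_e(z)=1$ for some $z$, and a certificate (ii) covers $\psi$.

Now suppose that $\mathbf M_a$ witnesses $\mathcal C\to_{\rm InfBc}\mathcal H$, and that $\mathbf M_b$ succeeds on all the tails described in the theorem. Let $e=\langle a,b\rangle$.

In Outcome 1, the segments $\sigma$ converge to a text for an infinite subfunction of $c_e$. Each success of (A) gives a conjecture of $\mathbf M_a$ that this text contradicts. This is impossible.

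In Outcome 3, search (B) examines $\mathbf M_b$ on the tail of $c_e$ starting at $\ell$. Since $c_e\in\mathcal H$, almost all these conjectures extend that tail. So (B) would succeed, which is again impossible.

Thus Outcome 2 holds. For the final $\sigma$, the text $\sigma\cdot\rho$ presents an infinite subfunction of $c_e$. Hence $g=\varphi_{\mathbf M_a(\sigma\cdot\rho[t])}$ belongs to $\mathcal H$ for some $t$. This function is total. If it differed from $h_e$ at some $x\ge\ell$, then (A) would succeed again at a sufficiently late stage. So $g$ and $h_e$ have the same tail from $\ell$. Each later success of (B) gives an error of $\mathbf M_b$ on this tail, a contradiction. ∎

If $\mathcal C\subseteq\mathcal H\to_{\rm InfBc}\mathcal H$, then $\mathcal C\to_{\rm InfBc}\mathcal H$ and $\mathcal H\in\mathbf{InfPartSubBc}$. So we obtain the following.

**Corollary 9** $\mathbf{AllTotSubEx}-\mathbf{Prudent}^{\rm InfBc}\ne\emptyset$.

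One cannot demand $\ell=0$ in Theorem 8. A sublearner can use an argument missing from its data to record which hypothesis it has chosen. Genuine values may look like such records, and we handle this with the amalgamation technique of [5].

**Theorem 10** *For every $\mathcal C\in\mathbf{AllTotSubEx}$ there is an $\mathcal H\in\mathbf{TEx}$ with $\mathcal C\to_{\rm AllEx}\mathcal H$.*

Proof. Take $(\alpha_i,\eta_i)$ from Theorem 3, and put
$$m_i=1+\max\bigcup_{j\le i}\mathrm{domain}(\alpha_j).$$
Let $\eta_i^x$ have value $i$ at $x$ and equal $\eta_i$ elsewhere. Fix programs for these functions effectively.

On a text for $\psi\subseteq f\in\mathcal C$, the learner of Proposition 7 finds in the limit an $i$ with $\alpha_i\subseteq\psi\subseteq\eta_i\in\mathcal R$. Modify its output as follows. If all arguments below $m_i$ have appeared, conjecture $\eta_i$. Otherwise conjecture $\eta_i^x$, where $x$ is the least missing argument. This converges to a total extension of $\psi$.

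Let $\mathcal H$ be the class of these final hypotheses. For every $g\in\mathcal H$ there are $i$ and $f\in\mathcal C$ such that $\alpha_i\subseteq g$ and one of the following holds:

(1) $g=\eta_i$ and $g[m_i]=f[m_i]$;

(2) $g=\eta_i^x$ for some $x<m_i$, and $g[x]=f[x]$.

We describe a **TEx**-learner for $\mathcal H$. It works with the longest $g[n]$ whose pairs have all appeared. Call $\eta_j$ and the functions $\eta_j^y$ with $y<m_j$ the *candidates of rank $j$*, and list all candidates in order of rank. A candidate of rank $j$ is *alive* if $j\le n$, $m_j\le n$, $\alpha_j\subseteq\mathrm{content}(g[n])$, and $g[n]$ does not refute it.

If no candidate is alive, conjecture the zero function. Otherwise let $\theta$ be the first candidate alive, and let $j$ be its rank. Output the $Union$ of $\theta$ and all unrefuted functions among
$$\eta_{g(y)}^{\,y},\qquad y<m_j.$$

We have $j\le i$, since otherwise the candidate for $g$ given by (1) or (2) would be alive and would come earlier. If $g[m_j]=f[m_j]$, then $\alpha_j\subseteq f$, so $\theta$ is total. Otherwise (2) holds with $x<m_j$, and the total function $g=\eta_{g(x)}^x$ takes part in the $Union$. Thus every conjecture is total.

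The candidate for $g$ is eventually always alive. Each earlier candidate is eventually always alive or eventually never alive. Hence $\theta$ stabilizes, and then so does the finite set of programs in the $Union$. All programs in the final set are consistent with $g$, and one of them is total. The final conjecture therefore computes $g$. ∎

### 4.2 Learning Infinite Subfunctions

Theorem 10 fails for **InfTotSubEx**. The reason is that the gaps in an infinite subfunction can serve as a clock. They can then vouch for the totality of a program, although no finite part of the data does so.

**Theorem 11** *There is a class $\mathcal C\in\mathbf{InfTotSubEx}$ such that every $\mathcal H$ with $\mathcal C\to_{\rm InfBc}\mathcal H$ contains a finite variant of each function in $\mathcal R_{0,1}$, and is not in **Bc**.*

Proof. Call $X\subseteq N$ *$e$-sparse* if, whenever $x,x'\in X$ and $e\le x<x'$, we have $\Phi_e(z)\le x'$ for all $z\le x$. This is decidable for finite sets, and it holds for a set iff it holds for all its finite subsets. If an infinite $e$-sparse set exists, then $\varphi_e$ is total.

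Let $\mathcal D$ consist of the total functions $\varphi_i$ such that, with $X=\{x\mid\varphi_i(x)\le1\}$:

(D1) $\varphi_i(x)=i+2$ for all $x\notin X$;

(D2) for some total $\varphi_e$, the set $X$ is $e$-sparse and $\varphi_i$ agrees with $\varphi_e$ on $X$;

(D3) $\varphi_i^{-1}(0)$ is $i$-sparse.

Put $\mathcal C=\mathrm{FINSUP}\cup\mathcal D$.

**Claim 12** $\mathcal C\in\mathbf{InfTotSubEx}$.

Proof. Make one effective list of hypotheses of three kinds, each with a test on $\sigma$.

1. A function in FINSUP passes if it extends $\mathrm{content}(\sigma)$.
2. A program $e$ of the second kind passes if it is not refuted and the domain of $\mathrm{content}(\sigma)$ is $e$-sparse.
3. A program $i$ of the third kind passes if it is not refuted, the value $i+2$ occurs in $\sigma$, and the arguments with value $0$ in $\sigma$ form an $i$-sparse set.

Output the first hypothesis that passes among the first $|\sigma|$, or $0$ if there is none.

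Consider a text for an infinite $\psi\subseteq f\in\mathcal C$. The result of each test stabilizes. Some hypothesis passes almost always. If $f\in\mathrm{FINSUP}$, one of the first kind does. If $f\in\mathcal D$, one of the second kind does when $\psi$ is $\{0,1\}$-valued, and one of the third kind does otherwise. So the learner converges to a hypothesis consistent with $\psi$.

It remains to check that this hypothesis is total. For the first kind this is clear. For the second, $\mathrm{domain}(\psi)$ is an infinite $e$-sparse set. For the third, $f$ takes the value $i+2$. If $f\in\mathcal D$, then $f=\varphi_i$ by (D1). If $f\in\mathrm{FINSUP}$, then $\psi^{-1}(0)$ is an infinite $i$-sparse set. □

Now let $\mathbf M$ witness $\mathcal C\to_{\rm InfBc}\mathcal H$. In particular, $\mathrm{FINSUP}\subseteq\mathcal H$.

**Claim 13** *Every $h\in\mathcal R_{0,1}$ has a finite variant in $\mathcal H$.*

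Proof. We may assume that $h=\varphi_e$ takes the value $1$ infinitely often. By the recursion theorem, there is an $i$ such that $\varphi_i$ is given by the following stages. At the start of a stage, $\varphi_i$ is defined on $[0,m)$, and $\sigma$ lists its pairs with values in $\{0,1\}$. Initially $m=0$ and $\sigma=\Lambda$.

Stage $r$

1. Effectively choose a sequence $y_0<y_1<\cdots$ in $h^{-1}(1)$ such that:
   - $y_0\ge m$, and $y_0\ge\Phi_i(z),\Phi_e(z)$ for all $z<m$;
   - $y_{t+1}\ge\Phi_e(z)$ for all $z\le y_t$.

   Write $\tau_t=\sigma\cdot(y_0,1)\cdots(y_{t-1},1)$.
2. Search for $t$ and $x\ge y_t$ with $\varphi_{\mathbf M(\tau_t)}(x)\!\downarrow\ \ne h(x)$.
3. Let $\varphi_i$ agree with $h$ at $y_0,\ldots,y_{t-1},x$, and give it the value $i+2$ on the rest of $[m,x]$. Set $\sigma=\tau_t\cdot(x,h(x))$ and $m=x+1$.

End stage $r$

Suppose all stages end. Then $\varphi_i$ is total and satisfies (D1) and (D2). Each stage adds at most one zero, at an argument at least $y_0$, so (D3) holds too. Thus $\varphi_i\in\mathcal C$. But $\mathbf M$ errs infinitely often on the limit of the segments $\sigma$, which is a text for an infinite subfunction of $\varphi_i$.

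Hence some stage does not end. For that stage let $\psi=\bigcup_t\mathrm{content}(\tau_t)$. This is a subfunction of $h$ whose domain is infinite, recursive and $e$-sparse. The recursion theorem provides arbitrarily large $j$ such that $\varphi_j$ extends $\psi$ and has value $j+2$ elsewhere. Take $j\ge m$. All zeros of $\varphi_j$ lie below $j$, so (D3) holds vacuously, and $\varphi_j\in\mathcal D$.

Consequently $\varphi_{\mathbf M(\tau_t)}\in\mathcal H$ for some $t$. This function is total. Since step 2 does not succeed, it agrees with $h$ from $y_t$ on. □

**Claim 14** $\mathcal H\notin\mathbf{Bc}$.

Proof. Suppose $\mathbf M'$ **Bc**-identifies $\mathcal H$. Let $w_0,w_1,\ldots$ effectively list every finite string of numbers infinitely often. We construct $h\in\mathcal R_{0,1}$ by initial segments.

At step $r$, extend $h$ by zeros to some length $m\ge|w_r|$. Let $u$ begin with $w_r$, agree with $h$ on $[|w_r|,m)$, and vanish afterwards. Since $u\in\mathrm{FINSUP}\subseteq\mathcal H$, a search finds $x\ge m$ with $\varphi_{\mathbf M'(u[x])}(x)=0$. Let $h$ be $0$ on $[m,x)$, and let $h(x)=1$.

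Any finite variant $g$ of $h$ arises by overwriting an initial segment with some string $w$. Each step with $w_r=w$ yields an error of $\mathbf M'$ on $g$. Thus $\mathbf M'$ identifies no finite variant of $h$, contrary to Claim 13. □

The three claims prove the theorem. ∎

## 5 A Hierarchy Between Sublearning and Prudent Sublearning

For the class of Theorem 8, the process of sublearning a class, then its hypotheses, and so on, stops after one step. For a prudently sublearnable class it goes on forever. We now study the possibilities in between. Throughout this section, $I\in\{{\rm AllEx},{\rm InfEx}\}$.

**Definition 15** By recursion on the ordinal $\xi$, let
$$\mathbf{Depth}^I_\xi=\{\mathcal C\subseteq\mathcal R\mid(\forall\zeta<\xi)(\exists\mathcal H\in\mathbf{Depth}^I_\zeta)[\mathcal C\to_I\mathcal H]\}.$$
The *$I$-depth* of $\mathcal C$ is the largest $\xi$ with $\mathcal C\in\mathbf{Depth}^I_\xi$, or $\infty$ if $\mathcal C$ belongs to all these types.

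An *$I$-chain from $\mathcal C$ with indices $(i_1,i_2,\ldots)$* is a finite or infinite sequence $\mathcal C=\mathcal H_0,\mathcal H_1,\ldots$ in which $\mathbf M_{i_j}$ witnesses $\mathcal H_{j-1}\to_I\mathcal H_j$.

These types decrease with $\xi$, and at a limit ordinal the type is the intersection of the earlier ones. So depth is well defined. We have $\mathbf{Depth}^{\rm AllEx}_1=\mathbf{AllTotSubEx}$ and $\mathbf{Depth}^{\rm InfEx}_1=\mathbf{InfTotSubEx}$. The AllEx-depth of a class is at most its InfEx-depth. An infinite $I$-chain from $\mathcal C$ gives $\mathcal C$ the $I$-depth $\infty$.

### 5.1 Defeating a Finite Sequence of Machines

Fix a nonempty sequence $s=(i_1,\ldots,i_n)$, identified with its code number. We construct partial recursive functions $h^s_0,\ldots,h^s_{n-1}$. For $j<n$, the machine $\mathbf M_{i_j}$, given subfunctions of $h^s_{j-1}$, will be forced to reproduce almost all nonzero values of $h^s_j$. The last machine will then be defeated.

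The construction keeps segments $\sigma_1,\ldots,\sigma_n$, initially empty. Stage $r$ works at an argument $x_r$.

To *query level $j$* at stage $r$, put $p=\mathbf M_{i_j}(\sigma_j)$. First test whether $\mathbf M_{i_j}(\sigma_j\cdot\rho[t])\ne p$ for some $t\le r$. If not, search for such a $t$ while also computing $\varphi_p(x_r)$. There are three possibilities.

- A suitable $t$ is found first. The answer is "change", and we put $t_j=t$.
- The computation halts first. The answer is its value, and we put $t_j=0$.
- Neither happens. We say that $s$ *stalls at level $j$*, and that it *stalls on* the index $i_j$.

Stage $r$

1. Let $x_r$ be the least element of $B_s$ exceeding all earlier $x_{r'}$ and the number of steps used by the earlier stages.
2. Query level $n$. Let $v_{n-1}(r)=n+1$ if the answer is $n$, and $v_{n-1}(r)=n$ otherwise. Declare level $n$ *wrong*.
3. For $j=n-1,\ldots,1$, in this order, query level $j$.
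   - If the answer is $v_j(r)$, declare level $j$ *right*, and let $v_{j-1}(r)=j$.
   - Otherwise declare it *wrong*, and let $v_{j-1}(r)=v_j(r)$.
4. The least wrong level $j$ *acts*. Replace $\sigma_j$ by $\sigma_j\cdot\rho[t_j]\cdot(x_r,v_{j-1}(r))$, and reset $\sigma_{j+1},\ldots,\sigma_n$ to $\Lambda$.

End stage $r$

Let $h^s_l(x_r)=v_l(r)$, undefined if this value is never computed, and let $h^s_l$ be $0$ elsewhere. By step 1, the set of arguments $x_r$ is decidable uniformly in $s$. So these functions are uniformly partial recursive.

Put $m(s)=0$ if $s$ never stalls, and $m(s)=m$ if it stalls at level $m$. Then $h^s_l$ is total for $m(s)\le l<n$. If $s$ stalls, these total functions belong to FINSUP. In that case let $z_s$ be the extension by zeros of the final $\mathrm{content}(\sigma_{m(s)})$.

At a completed stage we have $v_l(r)\ge l+1$ for all $l$. Hence
$$0<v_0(r)\le v_1(r)\le\cdots\le v_{n-1}(r),\tag{1}$$
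and, for $1\le j<n$, we have $v_{j-1}(r)=v_j(r)$ iff level $j$ is wrong. In particular, if level $m$ acts at stage $r$, then
$$v_l(r)<v_{m-1}(r)\ \text{ for } l<m-1,\qquad v_m(r)=v_{m-1}(r)\ \text{ if } m<n.\tag{2}$$

Now let $L$ be any set of nonempty sequences, not necessarily recursive. Form $S\subseteq L$ as follows. Include every member of $L$ that never stalls. For each index $i$ on which some member of $L$ stalls, include exactly one such member.

Call a total recursive function $\lambda$ from sequences to $N$ *admissible* if $\lambda(s)<|s|$ for all $s\in L$. Its *generators* are

- the functions $h^s_l$ with $s\in S$ and $m(s)\le l\le\lambda(s)$;
- the functions $z_s$ for stalling $s\in S$.

Let $\mathcal H(\lambda)$ consist of the generators and all $\widehat\alpha$ such that $\alpha$ is a finite subfunction of a generator. Let $\mathcal C_L$ be $\mathcal H(\lambda)$ for the constant function $\lambda=0$.

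**Proposition 16** *No InfEx-chain from $\mathcal C_L$ has its sequence of indices in $L$.*

Proof. Suppose $\mathcal H_0,\ldots,\mathcal H_n$ is such a chain, with indices $s=(i_1,\ldots,i_n)\in L$. Every $\mathcal H_j$ contains $\mathcal C_L$.

If $s$ stalls on $i$, then some $s'\in S$ stalls on $i$. The stalled segment of $s'$, followed by $\rho$, is a text for an infinite subfunction of $z_{s'}\in\mathcal C_L$. On it, $\mathbf M_i$ converges to a program that is not total. This is impossible, so $s$ never stalls.

Let $j$ be the least level that acts infinitely often. For $0\le l<j$, let $r_l$ be the last stage at which a level at most $l$ acts, or $-1$ if there is none. We show by induction on $l<j$ that there is a $g_l\in\mathcal H_l$ with
$$\mathrm{content}(\rho)\subseteq g_l,\qquad g_l(x_r)=v_l(r)\ \text{ for all } r>r_l.\tag{3}$$

For $l=0$, take $g_0=h^s_0$.

Suppose $1\le l\le j$ and $g_{l-1}$ has been found. At the start of stage $r_{l-1}+1$, the segment $\sigma_l$ is empty, and it is never reset again. From then on it receives only padding and pairs $(x_r,v_{l-1}(r))$ with $r>r_{l-1}$. Its content therefore stays within $g_{l-1}$.

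If $l<j$, then after stage $r_l$ the segment $\sigma_l$ is constant and level $l$ is always right. The tests for $t\le r$ show that $\mathbf M_{i_l}$ never changes its conjecture along $\sigma_l\cdot\rho$ after $\sigma_l$. This is a text for an infinite subfunction of $g_{l-1}\in\mathcal H_{l-1}$. So that conjecture computes a function $g_l\in\mathcal H_l$ extending $\mathrm{content}(\rho)$. Since level $l$ is right at all stages $r>r_l$, it satisfies (3).

For $l=j$, the segments $\sigma_j$ converge to a text for an infinite subfunction of $g_{j-1}$. Each action of level $j$ either causes a mind change of $\mathbf M_{i_j}$ or appends a pair contradicting its current conjecture. Hence $\mathbf M_{i_j}$ does not converge to an extension of this subfunction, a contradiction. ∎

The next proposition gives the matching learners. A learner normally pays for one round of sublearning by raising $\lambda(s)$ by one. With finitely much built-in information, it can avoid paying wherever the next machine of $s$ has a small index.

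For $q\in N$ and $s=(i_1,\ldots,i_n)$, define
$$\lambda^q(s)=\begin{cases}\lambda(s)+1,&\text{if }\lambda(s)<n\text{ and }i_{\lambda(s)+1}\ge q;\\ \lambda(s),&\text{otherwise.}\end{cases}$$

**Proposition 17** *If $\lambda$ and $\lambda^q$ are admissible, then $\mathcal H(\lambda)\to_{\rm AllEx}\mathcal H(\lambda^q)$.*

Proof. Let $E$ be the set of $s\in S$ that stall on an index below $q$. By the choice of $S$, this set is finite.

We apply Proposition 7. Besides the trivial certificates, we use the following ones. For each nonempty $s\notin E$ with $\lambda^q(s)<|s|$, each completed stage $r$ of its construction, and each $l\le\lambda(s)$, enumerate
$$\big(\{(x_r,v_l(r))\},\,h^s_u\big),\quad\text{where } u=u(r,l)=\max\{k\le\lambda^q(s)\mid v_k(r)=v_l(r)\}.\tag{4}$$
This enumeration needs only $\lambda$, $q$ and $E$, so it is effective.

*Soundness.* Every generator of $\lambda$ is a generator of $\lambda^q$. If $\alpha$ has an extension in $\mathcal H(\lambda)$, then its nonzero part is a subfunction of a generator. So the trivial certificates are sound.

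Suppose the pair $(x_r,v_l(r))$ in (4) belongs to a member of $\mathcal H(\lambda)$. Its value is nonzero and $x_r\in B_s$. Thus $s\in S$, and the pair belongs to a generator associated with $s$. It suffices to prove $u\ge m(s)$, for then $h^s_u$ is a generator of $\lambda^q$.

If the generator containing the pair is $h^s_k$, then $v_k(r)=v_l(r)$ and $m(s)\le k\le\lambda(s)$. Hence $u\ge k\ge m(s)$.

If it is $z_s$, put $m=m(s)$. Then level $m$ acted at stage $r$, and $v_l(r)=v_{m-1}(r)$. By (2), $l\ge m-1$, so $\lambda(s)\ge m-1$. Since $s\notin E$, we have $i_m\ge q$, and therefore $\lambda^q(s)\ge m$. In particular $m<|s|$. Now (2) gives $v_m(r)=v_l(r)$, so $u\ge m$.

*Covering.* Let $\psi$ be a subfunction of a member of $\mathcal H(\lambda)$. We may assume that it has infinitely many nonzero values. Then $\psi\subseteq h^s_l$ for some $s\in S$ that never stalls and some $l\le\lambda(s)$. The certificates (4) are enumerated for this $s$.

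Among the stages $r$ with $x_r\in\mathrm{domain}(\psi)$, choose one that minimizes $u=u(r,l)$. For every such stage $r'$ we have $l\le u\le u(r',l)$, so (1) gives $v_u(r')=v_l(r')$. Outside the arguments $x_0,x_1,\ldots$, both $h^s_l$ and $h^s_u$ vanish. Hence $\psi\subseteq h^s_u$, and the certificate (4) for the chosen stage covers $\psi$. ∎

### 5.2 The Possible Depths

It remains to choose $L$. For a sequence $s$, write $s[k]$ for its prefix of length $k$.

**Theorem 18** *For every countable ordinal $\xi$, there is a class whose AllEx-depth and InfEx-depth both equal $\xi$.*

Proof. Fix an injection $\nu$ from the ordinals at most $\xi$ into $N$, with $\nu(0)=0$. We label some finite sequences by ordinals. Give the empty sequence the label $\xi$. If $s$ has label $o(s)>0$, put
$$o(s\cdot i)=\max\{\zeta<o(s)\mid\nu(\zeta)\le i\}.$$
The set on the right is finite and contains $0$. Proper extensions of a sequence with label $0$ receive no label. Let
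$$L=\{s\cdot i\mid o(s)=0,\ i\in N\}.$$
The members of $L$ have no label, while all their proper prefixes do. We show that $\mathcal C_L$ is as required.

*The InfEx-depth is at most $\xi$.* We prove by induction on $o(s)$ that, if an InfEx-chain from $\mathcal C_L$ with labelled index sequence $s$ ends in $\mathcal H$, then $\mathcal H$ has InfEx-depth at most $o(s)$.

If $o(s)=0$, Proposition 16 shows that the chain cannot be continued, so the depth is $0$. If $o(s)>0$ and $\mathbf M_i$ witnesses $\mathcal H\to_{\rm InfEx}\mathcal H'$, then $\mathcal H'$ has depth at most $o(s\cdot i)<o(s)$. Hence $\mathcal H$ has depth at most $o(s)$. The empty sequence gives the assertion.

*The AllEx-depth is at least $\xi$.* We prove the following by induction on $\zeta\le\xi$. Suppose $\lambda$ is admissible, $q\in N$, and every $s=(i_1,\ldots,i_n)\in L$ satisfies
$$o(s[\lambda(s)])\ge\zeta\qquad\text{or}\qquad i_{\lambda(s)+1}<q.\tag{5}$$
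Then $\mathcal H(\lambda)\in\mathbf{Depth}^{\rm AllEx}_\zeta$.

Let $\zeta'<\zeta$. Put $q'=\max(q,\nu(\zeta'))$ and $\lambda'=\lambda^{q'}$. Consider $s\in L$, and write $k=\lambda(s)$.

If $i_{k+1}<q'$, then $\lambda'(s)=k<|s|$, and the second alternative of (5) holds for $\lambda'$ and $q'$.

If $i_{k+1}\ge q'$, then (5) gives $o(s[k])\ge\zeta>\zeta'$. Since $\nu(\zeta')\le i_{k+1}$, the sequence $s[k+1]$ has a label, and this label is at least $\zeta'$. Having a label, $s[k+1]$ is a proper prefix of $s$. So $\lambda'(s)=k+1<|s|$, and the first alternative holds for $\lambda'$ and $\zeta'$.

Thus $\lambda'$ is admissible, and $\mathcal H(\lambda')\in\mathbf{Depth}^{\rm AllEx}_{\zeta'}$ by induction. Proposition 17 gives $\mathcal H(\lambda)\to_{\rm AllEx}\mathcal H(\lambda')$. Since $\zeta'<\zeta$ was arbitrary, the induction is complete.

Taking $\lambda=0$, $q=0$ and $\zeta=\xi$ finishes the proof. ∎

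Finally, unlimited depth still does not give prudence.

**Theorem 19** *There is a class from which there is an infinite AllEx-chain, but no infinite InfEx-chain with a recursive sequence of indices. This class is not in $\mathbf{Prudent}^{\rm InfEx}$.*

Proof. Let
$$L=\{(\varphi_e(0),\ldots,\varphi_e(e))\mid\varphi_e\text{ is total}\}.$$
Every infinite recursive sequence has a prefix in $L$. By Proposition 16, it is not the index sequence of an InfEx-chain from $\mathcal C_L$. A superclass $\mathcal H$ of $\mathcal C_L$ with $\mathcal H\to_{\rm InfEx}\mathcal H$ would give a chain with constant indices. So $\mathcal C_L\notin\mathbf{Prudent}^{\rm InfEx}$.

The set $L$ has at most one member of each length. Choose $q_k$ greater than all entries of its members of length at most $k+1$. Put $\lambda_0=0$ and $\lambda_{k+1}=(\lambda_k)^{q_k}$, so that $\lambda_k\le k$.

Each $\lambda_k$ is admissible, by induction. Indeed, let $s\in L$. If $|s|\le k+1$, then $\lambda_{k+1}(s)=\lambda_k(s)<|s|$. Otherwise $\lambda_{k+1}(s)\le k+1<|s|$. By Proposition 17, the classes $\mathcal H(\lambda_0),\mathcal H(\lambda_1),\ldots$ form an infinite AllEx-chain from $\mathcal C_L$. ∎

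Proposition 6 and Theorems 18 and 19 combine as follows.

**Corollary 20** *For all countable ordinals $1<\zeta<\xi$,*
$$\mathbf{NUM}\subset\mathbf{Prudent}^{\rm AllEx}\subset\bigcap_{\gamma<\omega_1}\mathbf{Depth}^{\rm AllEx}_\gamma\subset\mathbf{Depth}^{\rm AllEx}_\xi\subset\mathbf{Depth}^{\rm AllEx}_\zeta\subset\mathbf{AllTotSubEx}.$$

The queries of Subsection 5.1 rely on syntactic convergence. We leave open whether the analogous hierarchy for $\to_{\rm InfBc}$ is strict beyond its first step, which is separated by Theorem 8.
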